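\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.05in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\N}{\mathbb{N}}
\newcommand{\La}{\mathcal{L}}
\newcommand{\Aa}{\mathcal{A}}
\newcommand{\Ba}{\mathcal{B}}
\newcommand{\Ha}{\mathcal{H}}
\newcommand{\Va}{\mathcal{V}}
\newcommand{\content}{\mathrm{content}}
\newcommand{\Ldim}{\mathrm{Ldim}}
\newcommand{\soa}{\mathrm{soa}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\cone}{\mathrm{cone}}

\title{The Price of Witness-Based Normal Forms\\ in Inductive Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A language learner is \emph{set-driven} if it ignores the order of its data, and \emph{witness-based} if each of its mind changes is justified by a datum. Dosko\v{c} and K\"otzing showed that semantically conservative learners can be given both properties at once without losing learning power. We ask how many \emph{mistakes} this normal form costs, allowing the learner to randomize.

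For learning from text, the cost is unbounded. We give a class on which either property alone is compatible with two mistakes, while the two together admit no finite bound. For learning from informant, the cost is exactly quadratic. Every class that can be learned with $d$ mistakes, that is, every class of Littlestone dimension $d$, has a randomized, set-driven, globally witness-based learner which makes $O(d^2)$ mistakes in expectation. This learner, which need not be computable, conjectures the first consistent hypothesis in a random order of preference. Conversely, we construct classes on which every such learner, whether it uses an order or not, makes $\Omega(d^2)$ mistakes. On these classes a set-driven learner needs only $O(d)$ mind changes if it does not have to justify them.
\end{abstract}

\section{Introduction}

Inductive inference goes back to \citet{Gold67}, who asked which classes of formal languages can be identified from a growing supply of examples. The examples come from a \emph{text}, which lists the members of the target language, or from an \emph{informant}, which labels every number as a member or a non-member. After each datum the learner conjectures a language, and it succeeds if its conjectures are eventually correct. Gold's basic method, \emph{identification by enumeration}, fixes an order of preference among the hypotheses and always conjectures the first one that fits the data.

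This method has two virtues. It is \emph{set-driven} \citep{WC80}: its conjecture depends on which data have appeared, but not on their order or multiplicity. It is also \emph{witness-based} \citep{KS16}: whenever it has abandoned a conjecture, it can point to a datum which the present conjecture explains and the old one does not. In particular, it is \emph{conservative} \citep{Angluin80}, meaning that it keeps every conjecture until the data refute it.

A line of work studies which learners can be given these virtues \citep{KS95,KP16,KS16,KSS17}. Our starting point is the theorem of \citet{DK20} that, in behaviourally correct learning from text, every semantically conservative learner can be replaced by one which is set-driven and, on all texts, semantically witness-based. By \citet{DK22}, this extends to cautious and to weakly monotone learners.

Such theorems compare what can be learned in the end. They leave open whether the learner in normal form is still a good learner on the way. The classical measure for this is the number of \emph{mistakes}, that is, of data which contradict the conjecture held when they arrive \citep{BF72,Littlestone88}. For informants, the least possible deterministic mistake bound is the \emph{Littlestone dimension} $d$ of the class. It is attained by a set-driven learner, and also by a witness-based one. The difficulty lies in having both properties. The learner then has to hold on to an unrefuted conjecture without being able to recall which conjecture it holds.

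The closest earlier results concern deterministic learners. For finite classes, \citet[Sec.~25]{Zhang26} studies conservative assignments of hypotheses to samples, such as those given by a priority order. There, the least possible number of changes is bounded from above by a function of $d$, and from below by the list replicability number minus one. The latter can be exponential in $d$ \citep{CCMY24}. Randomization is the natural remedy: for a finite class $\La$, a uniformly random order of preference makes at most $\ln|\La|$ mistakes in expectation, compare \citet{Maass91}. Since $d$ takes the place of $\log|\La|$ in much of online learning, one may expect a suitable random order to achieve $O(d)$.

In this paper we show that this expectation is false, and we determine the true worst-case cost of the normal form for both kinds of data. In Section~\ref{Sec:Text} we treat texts, where no bound survives. Theorem~\ref{Thm:Text} gives a class which has a witness-based learner with two mistakes, but no set-driven witness-based learner with a finite mistake bound, even in expectation.

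Our main result, Theorem~\ref{Thm:Main}, is that for informants the optimal bound is $\Theta(d^2)$. In Section~\ref{Sec:Upper} we construct a random order of preference with at most $90d^2$ expected mistakes. In Section~\ref{Sec:Lower} we prove a matching lower bound for all randomized set-driven witness-based learners, with arbitrary hypotheses and unlimited computing power. The classes used there have consistent set-driven learners with $O(d)$ expected mind changes. Thus, requiring a justification for each mind change can square the number of mind changes. Section~\ref{Sec:Concl} lists open questions.

\section{Language Learning in the Limit}

\subsection{Preliminaries}

A \emph{language} is a subset of $\N=\{0,1,2,\dots\}$, identified with its characteristic function. All classes of languages are countable. A \emph{datum} is a pair $(x,b)\in\N\times\{0,1\}$. A language $H$ \emph{agrees} with $(x,b)$ if $H(x)=b$, and it agrees with a set of data if it agrees with each of them. For a class $\Aa$ and a datum $z$, we write $\Aa|z$ for the members of $\Aa$ which agree with $z$.

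An \emph{informant} for $L$ is an infinite sequence listing exactly the data $(x,L(x))$, $x\in\N$. A \emph{text} for $L$ lists exactly the data $(x,1)$, $x\in L$, and may contain pauses. For texts we write $x$ instead of $(x,1)$. Both are called \emph{presentations}, and both may repeat data. We write $T[n]$ for the first $n$ entries of a presentation $T$, and $\content(T[n])$ for the set of data among them. Such a set is a \emph{sample}. It is a \emph{sample of $\La$} if $T$ presents a member of $\La$.

A \emph{learner} $h$ maps finite sequences to languages. It is a learner \emph{for} $\La$ if, on every presentation $T$ of every $L\in\La$, the conjectures $H_n=h(T[n])$ equal $L$ for almost all $n$. We do not require computability. An explanatory or behaviourally correct learner in the usual sense becomes a learner in our sense when each index is replaced by the set it enumerates, so our lower bounds apply to both. The learner is \emph{set-driven} if $h(\sigma)$ depends only on $S=\content(\sigma)$, and we then write $h(S)$. On a presentation $T$, the learner is
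\begin{itemize}[itemsep=1pt]
\item \emph{consistent} if $H_n$ agrees with $\content(T[n])$ for all $n$;
\item \emph{conservative} if $H_m=H_n$ whenever $n\le m$ and $H_n$ agrees with $\content(T[m])$;
\item \emph{witness-based} if, whenever $n\le n'\le m$ and $H_n\ne H_{n'}$, there is a datum in $\content(T[m])$ with which $H_m$ agrees and $H_n$ does not.
\end{itemize}
For texts, the last two are the semantic restrictions $\mathbf{SemConv}$ and $\mathbf{SemWb}$ of \citet{KSS17}. For witness-based learning from informant, see \citet{KKS20}. A restriction is required on the presentations of the members of $\La$. It holds \emph{globally} if it holds on all presentations. Directly from the definitions, witness-based learners are conservative, and consistent conservative learners are witness-based.

A \emph{mind change} is a step $n$ with $H_n\ne H_{n+1}$. A \emph{mistake} is a step $n$ at which $H_n$ does not agree with the datum $T(n)$. A \emph{randomized} learner for $\La$ is a random variable whose values are learners for $\La$, all events $x\in h(\sigma)$ being measurable. It has one of the properties above if almost all its values do. Its \emph{mistake bound} is the supremum of the expected number of mistakes over all presentations of members of $\La$. Note that the presentation does not depend on the random choices of the learner. Deterministic learners are a special case.

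\subsection{Normal Forms and Mistake Bounds}

Both of our lower bounds start from the following observation.

\begin{lemma}\label{Lem:Basic}
Let $h$ be a randomized set-driven witness-based learner for $\La$ with a finite mistake bound. With probability one, all samples $S\subseteq S'$ of $\La$ satisfy
\begin{equation}\label{Eq:Basic}
h(S)\text{ agrees with }S,\qquad\text{and}\qquad h(S)\text{ agrees with }S'\ \Rightarrow\ h(S')=h(S).
\end{equation}
In particular, the mind changes of $h$ are exactly its mistakes.
\end{lemma}

\begin{proof}
Suppose $h(S)$ disagrees with some fixed $z\in S$ with probability $p>0$. Presenting $S$ and then $n$ copies of $z$ causes at least $pn$ expected mistakes, for every $n$. This is impossible. As there are countably many samples, the first assertion follows. The second is conservativeness.
\end{proof}

Next we recall the dimension of \citet{Littlestone88}. We set $\Ldim(\emptyset)=-1$, and $\Ldim(\Aa)\ge0$ for non-empty $\Aa$. For $t\ge 0$, we have $\Ldim(\Aa)\ge t+1$ if and only if there is an $x$ such that $\Aa|(x,0)$ and $\Aa|(x,1)$ both have dimension at least $t$. For $\Aa$ of finite dimension, the conjecture of Littlestone's \emph{standard optimal algorithm} is
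\[
\soa(\Aa)=\{x\mid \Ldim(\Aa|(x,1))=\Ldim(\Aa)\}.
\]
We use two immediate consequences of the definitions.
\begin{enumerate}[label=(L\arabic*),itemsep=1pt]
\item\label{L1} If $\Aa\ne\emptyset$ and $\soa(\Aa)$ disagrees with $z$, then $\Ldim(\Aa|z)<\Ldim(\Aa)$.
\item\label{L2} Let $\Ldim(\Aa)\ge t\ge 1$. For every deterministic learner and every sequence $\sigma$, there are $t$ data, all agreeing with one member of $\Aa$, on each of which the learner makes a mistake when they are appended to $\sigma$.
\end{enumerate}
For informants, each of the two normal forms is free on its own. This is essentially due to \citet{Littlestone88}.

\begin{lemma}\label{Lem:Littlestone}
Let $\La$ have dimension $d\in\N$. From informant, every randomized learner for $\La$ has mistake bound at least $d/2$. There is a deterministic set-driven learner for $\La$ with mistake bound $d$, and also a deterministic witness-based one.
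\end{lemma}

\begin{proof}
For the lower bound, choose $d$ points successively as in the definition of the dimension, and label each by a fair coin.

The set-driven learner conjectures $\soa(\Aa)$, where $\Aa$ consists of the members of $\La$ which agree with the sample. By~\ref{L1} it makes at most $d$ mistakes, and its conjecture is correct once the dimension of $\Aa$ has reached its final value.

The witness-based learner starts with $\Aa=\La$ and conjectures $\soa(\Aa)$. After each datum, and for as long as $\soa(\Aa)$ disagrees with some datum $z$ seen so far, it replaces $\Aa$ by $\Aa|z$. It is consistent and conservative, and by~\ref{L1} there are at most $d$ replacements in total.
\end{proof}

\section{Witness-Based Learning from Text}\label{Sec:Text}

We begin with texts, the setting of \citet{DK20}. In the class below, a learner does well by remembering whichever datum came first. A set-driven learner cannot do so, and we show that it has no substitute.

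\begin{theorem}\label{Thm:Text}
There is a class $\La$ of finite languages such that, from text,
\begin{enumerate}[label=\textnormal{(\arabic*)},itemsep=1pt]
\item $\La$ has a computable witness-based learner with mistake bound $2$;
\item $\La$ has a computable set-driven learner with no mistakes and one mind change;
\item no randomized set-driven witness-based learner for $\La$ has a finite mistake bound.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix countably infinitely many \emph{atoms}. An \emph{object} is an atom or, inductively, a non-empty finite set of objects. We identify the objects effectively with $\N$. Two objects are \emph{linked} if one is an element of the other. Note that objects built from disjoint sets of atoms are distinct and not linked. A non-empty finite set $D$ of objects is \emph{flat} if no two of its members are linked. Let $\La$ consist of the languages
\[
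L_D=D\cup\{D\},\qquad D\text{ flat}.
\]
Within $L_D$, the object $D$ is linked to each other member, and there are no further links. Hence every member of $L_D$ belongs to a linked pair in $L_D$, and every such pair reveals $D$.

For (1), start with the conjecture $\emptyset$. After the first datum $x$, conjecture the set of all objects not linked to $x$. When a datum linked to $x$ appears, conjecture the target. This learner is consistent and conservative. For (2), conjecture $\N$ until the sample contains a linked pair, and the target from then on.

For (3), we construct, for each $n$ and each set of $2^n$ atoms, a random finite sequence whose content is flat and built from these atoms. We show that every deterministic set-driven learner $h$ for $\La$ satisfying~\eqref{Eq:Basic} makes at least $n/4$ expected mistakes on it. Since each sequence with flat content $D$ extends to a text for $L_D$, this and Lemma~\ref{Lem:Basic} prove (3).

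For $n=0$, present the single atom. For $n+1$, split the atoms into two halves and draw sequences $\sigma$ and $\tau$ for them, with contents $A$ and $B$. Then choose uniformly one of
\[
\sigma^\frown\tau,\qquad \tau^\frown\sigma,\qquad \sigma^\frown(B),\qquad \tau^\frown(A),
\]
where $(B)$ is the sequence consisting of the single object $B$. All four have flat content. By induction, the first part of the chosen sequence causes at least $n/4$ expected mistakes. So it suffices to show that, for all $\sigma$ and $\tau$, one of the four sequences has a mistake in its second part.

Assume not. By~\eqref{Eq:Basic}, the first two sequences give $h(A)=h(A\cup B)=h(B)$. Call this language $H$. It includes $A\cup B$, and the third sequence shows $B\in H$. As $A$ is non-empty and disjoint from $L_B$, we get $L_B\subsetneq H$. By~\eqref{Eq:Basic}, on a text for $L_B$ beginning with $\tau$ the learner keeps $H$ forever, a contradiction.
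\end{proof}

\section{Witness-Based Learning from Informant}\label{Sec:Upper}

With negative data, a conjecture that is too large can be refuted, so the last step of the preceding proof is no longer available. In fact, the normal form now has a polynomial price. The following is our main result.

\begin{theorem}\label{Thm:Main}
For learning from informant, the following hold.
\begin{enumerate}[label=\textnormal{(\arabic*)},itemsep=1pt]
\item Every class of Littlestone dimension $d\ge1$ has a randomized set-driven globally witness-based learner with mistake bound at most $90d^2$.
\item For every sufficiently large $d$ there is a finite class of Littlestone dimension at most $d$ for which every randomized set-driven witness-based learner has mistake bound at least $d^2/5000$.
\end{enumerate}
\end{theorem}

We prove (1) in this section and (2) in the next. The plan for (1) is to extend the class by auxiliary hypotheses, arranged in $O(d)$ levels. For any sample, the highest level containing a hypothesis that fits will contain only $2^{O(d)}$ such hypotheses. The learner prefers higher levels and orders each level at random, which costs $O(d)$ mistakes per level.

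Finite lists of canonical hypotheses, one list for each of several stages, were used in private learning by \citet{GGKM21} and \citet{Lyu25}, with lists of size $2^{O(d^2)}$. Our auxiliary hypotheses are votes of nearly unanimous finite classes, in the spirit of the good sets of \citet{MS14} and the iterated majorities of \citet{KSt24}. To get lists that are short enough for a tight bound, we let the tolerated dissent grow with the dimension of the voting class.

Fix a class $\La$ of dimension $d\ge1$, and let $N=5d$ and $K=50d$.

\begin{definition}
A finite class $\Aa$ of dimension $t\ge1$ is \emph{robust} if each of its subclasses of dimension less than $t$ has at most $\frac{t}{K+t}|\Aa|$ members. The \emph{levels} are $\Ha_0=\La$ and, for $r\ge1$,
\[
\Ha_r=\{\soa(\Aa)\mid 1\le t\le r,\ \Aa\subseteq\Ha_{r-t}\text{ is robust of dimension }t\}.
\]
\end{definition}

Every level is countable. By~\ref{L1}, at any given point at most a $t/(K+t)$ fraction of a robust class $\Aa$ of dimension $t$ differs from $\soa(\Aa)$.

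To bound the number of levels, we use an auxiliary learner which tolerates some wrong labels. It is a variant of the expert construction of \citet{BPS09}. For a sequence $\sigma$ of data, possibly contradictory, let $\err(H,\sigma)$ be the number of entries with which $H$ disagrees.

\begin{lemma}\label{Lem:Noise}
There is a deterministic learner $g$ such that, whenever $g$ makes a mistake on every entry of a sequence $\sigma$ of length $N$, we have $\err(L,\sigma)>d/4$ for all $L\in\La$.
\end{lemma}

\begin{proof}
Give the letters \textsf{keep}, \textsf{learn} and \textsf{skip} the weights $1$, $1/4$ and $1/16$. Each word of length $N$ over these letters defines an \emph{expert}, whose weight is the product of the weights of its letters. The total weight is $(21/16)^N$. An expert maintains a class $\Aa$, initially $\La$. In step $i$ it conjectures $\soa(\Aa)$ if its $i$-th letter is \textsf{keep}, and the complement of $\soa(\Aa)$ otherwise. If the letter is \textsf{learn}, it then replaces $\Aa$ by $\Aa|z$, where $z$ is the datum received.

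The learner $g$ takes the pointwise weighted majority of the experts that have not yet made a mistake. After $N$ mistakes of $g$, these experts have total weight at most $(21/32)^{5d}<8^{-d}$.

Suppose $\err(L,\sigma)\le d/4$ for some $L\in\La$. Build a word along $\sigma$ as follows. Choose \textsf{keep} if $\soa(\Aa)$ agrees with the datum. Otherwise choose \textsf{learn} if $L$ agrees with it, and \textsf{skip} if not. This expert makes no mistake. Its class always contains $L$, so by~\ref{L1} it uses \textsf{learn} at most $d$ times. Its weight is therefore at least $4^{-d}16^{-d/4}=8^{-d}$, a contradiction.
\end{proof}

The idea of the next proof is to descend from a hypothesis to one of its voters. This introduces a few disagreements with the data collected so far, but lets us force further mistakes of $g$.

\begin{lemma}\label{Lem:Levels}
If $\Ha_r\ne\emptyset$, then $r+\Ldim(\Ha_r)<N$.
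\end{lemma}

\begin{proof}
Let $r$ be a least counterexample. Then $r<N$. This is clear for $r=0$. For $r>0$, some $\Ha_{r-t}$ with $t\ge1$ contains a class of dimension $t$, so $r\le(r-t)+\Ldim(\Ha_{r-t})<N$ by minimality.

Call $s\le r$ \emph{reachable} if there are $H\in\Ha_s$ and a sequence $\sigma$ of length $N-s$ such that $g$ makes a mistake on every entry of $\sigma$ and
\[
\err(H,\sigma)\le\frac{|\sigma|^2}{2K}.
\]
Since $\Ldim(\Ha_r)\ge N-r$, the number $r$ is reachable by~\ref{L2}, even without any disagreement.

Let $s>0$ be reachable by means of $H$ and $\sigma$, and let $n=|\sigma|\ge1$. Write $H=\soa(\Aa)$ with $\Aa\subseteq\Ha_{s-t}$ robust of dimension $t$. On average, a member of $\Aa$ differs from $H$ on at most $nt/(K+t)$ entries of $\sigma$. By Markov's inequality, the fraction of members which differ from $H$ on more than $nt/K$ entries is strictly less than $K/(K+t)$. The other members form a class $\Ba$ with $|\Ba|>\frac{t}{K+t}|\Aa|$. As $\Aa$ is robust, $\Ldim(\Ba)=t$.

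By~\ref{L2}, we can extend $\sigma$ to a sequence $\sigma'$ by $t$ data which are all mistakes of $g$ and which all agree with some $H'\in\Ba$. Then
\[
\err(H',\sigma')\le\frac{n^2}{2K}+\frac{nt}{K}\le\frac{(n+t)^2}{2K},
\]
so $s-t$ is reachable. Repeating this, we find that $0$ is reachable. Since $N^2/(2K)=d/4$, this contradicts Lemma~\ref{Lem:Noise}.
\end{proof}

Let $S$ be a sample with which a member of some level agrees. By Lemma~\ref{Lem:Levels} there is a highest such level, $r(S)<N$. Let $\Va(S)$ be the class of all members of $\Ha_{r(S)}$ which agree with $S$.

\begin{lemma}\label{Lem:List}
We have $|\Va(S)|\le\binom{K+N}{N}\le e^{17d}$.
\end{lemma}

\begin{proof}
Let $w(t)=\binom{K+t}{t}$. Then $w$ is increasing, $w(t-1)/w(t)=t/(K+t)$, and $w(N)\le(11e)^{5d}\le e^{17d}$.

Suppose that $\Va(S)$ has a finite subclass $\Va$ with $|\Va|>w(N)$. Choose a non-empty $\Aa\subseteq\Va$ maximizing $|\Aa|/w(\Ldim(\Aa))$, and let $t=\Ldim(\Aa)$. Since $\Ldim(\Va)<N$ by Lemma~\ref{Lem:Levels}, the maximum exceeds $1$. So $|\Aa|\ge2$ and $t\ge1$. By maximality, every non-empty $\Ba\subseteq\Aa$ of dimension less than $t$ satisfies
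\[
|\Ba|\le\frac{w(t-1)}{w(t)}\,|\Aa|=\frac{t}{K+t}\,|\Aa|.
\]
Hence $\Aa$ is robust and $\soa(\Aa)\in\Ha_{r(S)+t}$. For each $z\in S$ we have $\Aa|z=\Aa$, so $\soa(\Aa)$ agrees with $z$ by~\ref{L1}. This contradicts the choice of $r(S)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:Main}\,(1)]
Give each member of $\bigcup_r\Ha_r$ an independent priority, uniform in $[0,1]$. With probability one, the priorities are distinct. Let $h(S)$ be the member of $\Va(S)$ with the least priority. If no member of any level agrees with $S$, let $h(S)=\{x\mid(x,1)\in S\}$.

This learner is set-driven and globally consistent. Let $S\subseteq S'$ be samples such that $h(S)$ agrees with $S'$. If $r(S)$ is defined, then $r(S')=r(S)$ and $h(S)\in\Va(S')\subseteq\Va(S)$. If not, then $r(S')$ is undefined as well, and $S'$ has the same positive data as $S$. In both cases $h(S')=h(S)$. So $h$ is globally conservative, and hence globally witness-based.

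Fix an informant $T$ for some $L\in\La$, and let $S_n=\content(T[n])$. The numbers $r(S_n)$ are defined and non-increasing. While they are constant, the finite classes $\Va(S_n)$ can only shrink. So $\Va(S_n)$ is eventually constant. Its members then agree with all of $T$, which shows that $h$ learns $L$.

The classes $\Va(S_n)$ do not depend on the priorities. Let $a_n=|\Va(S_n)|$, and let $b_n$ be the number of members of $\Va(S_n)$ which agree with $T(n)$. A mistake occurs in step $n$ with probability
\[
\frac{a_n-b_n}{a_n}\le\sum_{b_n<i\le a_n}\frac1i .
\]
If $b_n>0$, then the level stays the same and $a_{n+1}=b_n$. If $b_n=0$, then the level drops. By Lemma~\ref{Lem:List}, the steps spent on one level thus contribute at most $1+17d$ expected mistakes. In total we get at most $5d(1+17d)\le90d^2$.
\end{proof}

\section{Optimality of the Quadratic Bound}\label{Sec:Lower}

The learner just constructed looks wasteful. It insists on exhausting one level before turning to the next, even when the next level holds far more of the remaining possibilities. In this section we construct a class on which every good set-driven witness-based learner has to behave in this way.

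Fix $k\ge1$, and let $M=2^{6k}$ and $q=4^M$. We work in the vector space $\mathbb{F}_q^{9k}$ and write $G_t$ for the set of its $t$-dimensional subspaces. A \emph{cell} is a subspace of dimension between $3k$ and $4k$. Let $X$ be the collection of all sets of at most $M$ cells which pairwise intersect in $\{0\}$. We regard the finite set $X$ as a subset of $\N$. For each cell $u$ let
\[
L_u=\{x\in X\mid v\subseteq u\text{ for some }v\in x\},\qquad\text{and let}\qquad\La_k=\{L_c\mid c\in G_{4k}\}.
\]
Intuitively, the target is a hidden subspace $c$, and a positive datum lists up to $M$ alternatives, one of which lies in $c$. We first show that this class is easy if mind changes need no witnesses. The learner uses the well-known weighted form of min-wise sampling \citep{Broder97}.

\begin{theorem}\label{Thm:Easy}
The class $\La_k$ has a randomized consistent set-driven learner which makes at most $16k$ mind changes in expectation on each informant for a member of $\La_k$. In particular, $\Ldim(\La_k)\le32k$.
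\end{theorem}

\begin{proof}
We first note that, for every cell $u$ and every $x\in X$,
\begin{equation}\label{Eq:Unique}
\text{at most one }v\in x\text{ satisfies }\dim(u+v)\le4k.
\end{equation}
Indeed, for such $v$ the subspace $u\cap v$ has codimension at most $k$ in $u$. Two such cells would therefore meet in dimension at least $\dim u-2k>0$.

Let $S$ be a sample of some $L_c\in\La_k$ with at least one positive datum. A \emph{candidate} for $S$ is a cell of the form $u=\sum_{(x,1)\in S}v_x$, with $v_x\in x$, such that $L_u$ agrees with $S$. Candidates exist, as one may choose all $v_x$ inside $c$. Give each cell $u$ the \emph{weight} $2^{-\dim u}$, and an independent exponentially distributed \emph{time} with this rate. In any fixed set of cells, each is the earliest with probability proportional to its weight. The learner conjectures $\emptyset$ while there is no positive datum, and afterwards $L_u$ for the earliest candidate $u$. It is consistent and set-driven, and it is correct once all of $X$ has been labelled.

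Suppose a new datum $(x,b)$ is added to $S$. Call a candidate $u$ \emph{refuted} if $L_u$ disagrees with $(x,b)$. The refuted candidates are lost, and the others remain candidates. New candidates arise only if $b=1$. Each has the form $u+v$, where $u$ is an old candidate, $v\in x$ and $v\not\subseteq u$. By~\eqref{Eq:Unique}, such a $u$ is refuted and gives rise to only one new candidate, whose weight is at most half that of $u$.

Let $W$ and $W'$ be the total weight of the candidates before and after the step, and let $\rho$ be the weight of the refuted ones. Then the new candidates have weight at most $\rho/2$, and $W'\le W-\rho/2$. A mind change requires that the earliest among all old and new candidates is refuted or new. This has probability at most
\[
\frac{3\rho}{2W}\le3\,\frac{W-W'}{W}\le3\ln\frac{W}{W'} .
\]
After the first positive datum the total weight is at most $M2^{-3k}$, and it never falls below $2^{-4k}$. So the expected number of mind changes is at most $1+3\ln 2^{7k}\le16k$. Each mistake of a consistent learner is a mind change, so Lemma~\ref{Lem:Littlestone} gives the bound on the dimension.
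\end{proof}

This learner fails to be witness-based in just one respect: a new candidate may displace one that has not been refuted. To show that this cannot be repaired, we need two facts about expansion. The first is a standard consequence of the vertex-isoperimetric theorem of \citet{Harper66}, see also \citet{Talagrand93}.

\begin{lemma}\label{Lem:Cube}
There is a constant $\kappa\ge1$ with the following property. Let $j\ge 1$, let $\mu$ be the uniform measure on $\{0,1\}^j$, let $A\subseteq\{0,1\}^j$, and let $\partial A$ be the set of vertices outside $A$ at Hamming distance one from a vertex in $A$. Then $\mu(A)(1-\mu(A))\le\kappa\sqrt j\,\mu(\partial A)$.
\end{lemma}

The second follows from the known spectrum of the Grassmann graphs \citep[Sec.~9.3]{BCN89}. We include a direct argument.

\begin{lemma}\label{Lem:Grassmann}
Let $t<4k$, and let $B\subseteq G_t$ contain at least half of $G_t$. Then at most a $2/q$ fraction of the members of $G_{t+1}$ have no subspace in $B$.
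\end{lemma}

\begin{proof}
Equip each $G_t$ with the uniform measure. For $f\colon G_t\to\mathbb{R}$ and $v\in G_{t+1}$, let $(U_tf)(v)$ be the average of $f$ over the hyperplanes of $v$. The adjoint $U_t^*$ averages over superspaces, and both operators preserve means. Let $\lambda_t$ be their common squared norm on functions of mean zero. We have $\lambda_0=0$.

For $t\ge1$, let $A$ be the operator which averages over the $t$-dimensional spaces meeting a given one in dimension $t-1$. Two such spaces have exactly one common superspace in $G_{t+1}$ and exactly one common subspace in $G_{t-1}$. Hence
\[
U_t^*U_t=aI+(1-a)A\qquad\text{and}\qquad U_{t-1}U_{t-1}^*=a'I+(1-a')A,
\]
where $a=(q-1)/(q^{t+1}-1)\le q^{-t}$ and $0\le a'\le1$. Let $f$ have mean zero. Since $\langle f,Af\rangle\le\|f\|^2$, the second identity gives $\langle f,Af\rangle\le\|U_{t-1}^*f\|^2\le\lambda_{t-1}\|f\|^2$. The first now gives $\lambda_t\le q^{-t}+\lambda_{t-1}$. Thus $\lambda_t\le2/q$.

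Finally, let $f$ be the indicator function of $B$ minus its mean. Then $\|f\|^2\le1/4$, while $(U_tf)(v)^2\ge1/4$ for each $v$ without a hyperplane in $B$. So the fraction of such $v$ is at most $\lambda_t$.
\end{proof}

We sketch the lower bound before proving it. Suppose the sample says that the target contains one of a list of random cells, some \emph{coarse} (of dimension $t$) and many more \emph{fine} (of dimension $t+1$). A good learner is rarely affected by one additional coarse cell. Being conservative, it is then not affected by any fine cell containing that coarse cell either. By Lemma~\ref{Lem:Grassmann}, this covers almost every fine cell. Lemma~\ref{Lem:Cube} turns this local statement into a global one: the conjecture hardly depends on the fine cells at all. It is then tied to the coarse cells, and each halving of their number causes a mistake with constant probability. When the coarse cells are used up, the fine cells take over their role. This gives $k$ phases with $k$ halvings each.

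\begin{theorem}\label{Thm:Hard}
For all sufficiently large $k$, every randomized set-driven witness-based learner for $\La_k$ from informant has mistake bound at least $k^2/4$.
\end{theorem}

\begin{proof}
Assume that $h$ is such a learner with mistake bound $m<k^2/4$. By Lemma~\ref{Lem:Basic} we may assume~\eqref{Eq:Basic}.

A \emph{state} is a non-empty set $Q$ of cells. We treat tuples of cells as sets, and write $(Q,Q')$ for the union of $Q$ and $Q'$, and $(Q,v)$ for $Q\cup\{v\}$. Let
\begin{align*}
\cone(Q)&=\{c\in G_{4k}\mid v\subseteq c\text{ for some }v\in Q\},\\
S(Q)&=\{(x,b)\in X\times\{0,1\}\mid L_c(x)=b\text{ for all }c\in\cone(Q)\},\\
H(Q)&=h(S(Q)).
\end{align*}
Cones are non-empty, so $S(Q)$ is a sample of $\La_k$. A smaller cone gives a larger sample. From here on we use only the following three properties of the random function $H$.
\begin{enumerate}[label=(H\arabic*),itemsep=2pt]
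\item\label{H1} If $\cone(Q_1)\subseteq\cone(Q_2)\subseteq\cone(Q_3)$ and $H(Q_1)=H(Q_3)$, then $H(Q_2)=H(Q_1)$.
\item\label{H2} If $Q\in X$ and every cell of $Q'$ meets every cell of $Q$ in $\{0\}$, then $H(Q)\ne H(Q')$.
\item\label{H3} Along any finite sequence of states with decreasing cones, chosen independently of $h$, the expected number of changes of $H$ is at most $m$.
\end{enumerate}
For~\ref{H1}, the language $H(Q_3)=H(Q_1)$ agrees with $S(Q_1)\supseteq S(Q_2)\supseteq S(Q_3)$, so~\eqref{Eq:Basic} applies. For~\ref{H2}, a space of dimension $4k$ cannot contain two cells meeting in $\{0\}$. So, with $x=Q$, we have $(x,1)\in S(Q)$ and $(x,0)\in S(Q')$, and $h$ is consistent. For~\ref{H3}, present the samples one after the other, and continue to an informant for some $L_c$ with $c$ in the last cone. Each change of $H$ requires a mistake.

Fix $t$ with $3k\le t<4k$, and let $j=j_t=2^{9k-t-1}$. Note that $2^{5k}\le j\le M/2$. The members of $G_t$ are \emph{coarse} and those of $G_{t+1}$ are \emph{fine}. In the three claims below, all random cells are uniform and independent of each other and of $h$. We let $P,P'$ be tuples of $i$ random coarse cells, and $F,F'$ tuples of $j$ random fine cells.

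Given the value of $h$, call a state $Q$ \emph{calm} if $H(Q,p)=H(Q)$ for at least half of all coarse cells $p$. If a fine cell $f$ contains such a $p$, then $\cone(Q)\subseteq\cone(Q,f)\subseteq\cone(Q,p)$. Hence, by~\ref{H1} and Lemma~\ref{Lem:Grassmann},
\begin{equation}\label{Eq:Calm}
Q\text{ is calm}\quad\Rightarrow\quad\Pr_{f\in G_{t+1}}[H(Q,f)\ne H(Q)]\le2/q .
\end{equation}
Let $\beta(i)$ be the probability, over $h$, $P$ and $F$, that $(P,F)$ is not calm.

\begin{claim}\label{Cl:Scale}
There is an integer $i_t$ with $2^{4k-1}<i_t\le2^{4k}$ such that $\beta(2^si_t)\le k^22^{-4k}$ for all $s\ge0$.
\end{claim}

\begin{proof}[Proof of the claim]
Adding a random coarse cell to $(P,F)$ changes $H$ with probability at least $\beta(i)/2$. Take $F$ together with any number of random coarse cells, and remove the latter one at a time. By~\ref{H3} we get $\sum_i\beta(i)\le2m<k^2/2$. The $2^{4k-1}$ sets $\{2^si\mid s\ge0\}$ with $2^{4k-1}<i\le2^{4k}$ are pairwise disjoint. So the sum of $\beta$ over one of them is at most $k^22^{-4k}$.
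\end{proof}

\begin{claim}\label{Cl:Indep}
If $k$ is large and $i=2^si_t$ with $s\ge 0$, then $\Pr[H(P,F)\ne H(P,F')]\le1/4$.
\end{claim}

\begin{proof}[Proof of the claim]
Draw $h$, $P$ and random fine cells $f_a^0,f_a^1$ for $1\le a\le j$. To each vertex $z\in\{0,1\}^j$ assign the state $Q_z=(P,f_1^{z_1},\dots,f_j^{z_j})$ and the \emph{colour} $H(Q_z)$. Call $z$ calm if $Q_z$ is, and let $b$ be the fraction of vertices that are not calm. The expectation of $b$ is $\beta(i)$.

The cell $f_a^{1-z_a}$ is independent of $Q_z$ and $h$. By~\eqref{Eq:Calm} and a union bound, the following event fails with probability at most $j2^{j+1}/q$:
\[
H(Q_z,f_a^{1-z_a})=H(Q_z)\quad\text{for all calm $z$ and all $a$.}
\]
Fix an outcome in this event. If two calm vertices differ only in coordinate $a$, then both have the colour of the state containing $f_a^0$ and $f_a^1$ along with their common cells. So adjacent calm vertices have the same colour.

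Select each colour independently with probability $1/2$, and let $A$ be the set of calm vertices with a selected colour. No vertex of $\partial A$ is calm, so $\mu(\partial A)\le b$. Let $z$ be a uniform vertex and $\bar z$ its antipode. For every selection, Lemma~\ref{Lem:Cube} shows that $A$ contains exactly one of $z$ and $\bar z$ with probability at most
\[
2\min\{\mu(A),1-\mu(A)\}\le4\mu(A)(1-\mu(A))\le4\kappa\sqrt j\,b .
\]
Of two calm vertices with different colours, exactly one lies in $A$ with probability $1/2$. Hence $z$ and $\bar z$ have different colours with probability at most $2b+8\kappa\sqrt j\,b\le10\kappa\sqrt j\,b$.

We now average over all outcomes. The pair of states $Q_z$, $Q_{\bar z}$ is distributed as the pair $(P,F)$, $(P,F')$. Using Claim~\ref{Cl:Scale} and $\sqrt j\le2^{3k}$, we obtain
\[
\Pr[H(P,F)\ne H(P,F')]\le10\kappa\sqrt j\,\beta(i)+\frac{j2^{j+1}}{q}\le10\kappa k^22^{-k}+M2^{-M}.
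\]
This is at most $1/4$ for large $k$.
\end{proof}

\begin{claim}\label{Cl:Half}
If $k$ is large and $i=2^si_t$ with $0\le s<k$, then $\Pr[H(P,P',F)\ne H(P,F)]\ge1/4$.
\end{claim}

\begin{proof}[Proof of the claim]
A fixed non-zero vector lies in a random cell with probability at most $q^{4k-9k}$. So two independent random cells intersect non-trivially with probability at most $q^{-k}$. Since $i\le2^{5k}\le j\le M/2$, the tuples $P,P',F,F'$ have at most $2M$ entries together. With probability at least $1-2M^2/q\ge3/4$, these pairwise intersect in $\{0\}$. In that case $(P,F)\in X$, and~\ref{H2} gives $H(P,F)\ne H(P',F')$. Then one of
\[
H(P,F)\ne H(P,P',F),\qquad H(P,P',F)\ne H(P',F),\qquad H(P',F)\ne H(P',F')
\]
holds. The third event has probability at most $1/4$ by Claim~\ref{Cl:Indep}. The first two have equal probability by symmetry, so each has probability at least $1/4$.
\end{proof}

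It remains to join the phases $t=3k,\dots,4k-1$ into one random sequence of states. Phase $t$ starts from a state made of $2j_t$ independent uniform members of $G_t$. For the first phase we simply draw these. Let $p_1,\dots,p_{j_t}$ be the first half of them. Replace each cell of the second half by a uniformly random superspace in $G_{t+1}$, and call the resulting tuple $F$. Its entries are uniform in $G_{t+1}$, and independent of each other and of the $p_a$. Since $2^ki_t\le2^{5k}\le j_t$, we can pass through the states
\[
(p_1,\dots,p_{2^si_t},F)\qquad\text{for } s=k,k-1,\dots,0,
\]
and finally to the state $F$. As $j_t=2j_{t+1}$, this state can start the next phase, if there is one.

The cones decrease throughout. The numbers $i_t$ depend on the distribution of $h$ but not on its value, so the sequence is independent of $h$. By Claim~\ref{Cl:Half}, each of the $k$ halvings in each of the $k$ phases changes $H$ with probability at least $1/4$. Now~\ref{H3} gives $m\ge k^2/4$, a contradiction.
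\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:Main}\,(2)]
Take $\La_k$ with $k=\lfloor d/32\rfloor$. Its dimension is at most $d$ by Theorem~\ref{Thm:Easy}. For large $d$ we have $k^2/4\ge d^2/5000$, and Theorem~\ref{Thm:Hard} applies.
\end{proof}

\section{Conclusion and Future Work}\label{Sec:Concl}

We have determined the worst-case cost, for randomized learners, of being set-driven and witness-based at once. From text, a bound of two mistakes can become unbounded. From informant, a bound of $d$ becomes $\Theta(d^2)$. Both lower bounds use witnesses only through conservativeness, so they hold for set-driven conservative learners as well. The upper bound is attained by conjecturing the first consistent hypothesis in a random order of preference. In the worst case and up to a constant factor, this variant of Gold's method is therefore as good as any learner in the normal form.

Three questions remain. First, our upper bound disregards computability, and we do not know whether every uniformly decidable family of finite Littlestone dimension has a computable learner in the normal form with a finite mistake bound. Second, we do not know whether Theorem~\ref{Thm:Easy} extends to all classes, that is, whether a randomized consistent set-driven learner can always manage with $O(d)$ mind changes when these need no witnesses. Third, it would be interesting to characterize the classes which retain a finite mistake bound in the normal form when learned from text.

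\end{document}
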